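\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{Patterns of i.i.d.\ Sequences and Their Next Index Entropy:\\ A Log-Normal Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{pattern} of a sequence replaces each letter by the rank of its first appearance. For an independent and identically distributed (i.i.d.)\ source, the conditional entropy of the next pattern index can exceed the source entropy. Shamir suggested that this excess may persist for fast decaying distributions over infinite alphabets. This paper finds the slowest decay that allows an excess at almost all times. For a source with finite entropy and infinitely many positive probabilities $\theta_1\ge\theta_2\ge\cdots$, let $\tau=\liminf_j \ln(1/\theta_j)/\ln^2 j$, and let $\delta$ be the lower density of the times of excess. It is shown that $\tau=0$ forces $\delta=0$, and that $\tau<\infty$ forces $\delta<1$. Both statements are sharp. Every $\tau>0$ admits $\delta>0$, and the supremum of $\delta$ is asymptotic to $\tau/\ln^2\tau$ as $\tau\to0$. Whenever $g(j)/\ln^2 j\to\infty$, some source with $\theta_j\ge e^{-g(j)}$ for all large $j$ has $\delta=1$, although its pattern block entropy falls unboundedly far below the i.i.d.\ one. For every geometric distribution, the gap between the two block entropies is asymptotically a positive periodic function of the logarithm of the block length, and the excess fails infinitely often.
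\end{abstract}

\section{Introduction}

Patterns were introduced for compression over unknown alphabets \cite{aberg,osz}. The pattern $\Psi(x^n)$ of a sequence $x^n$ is obtained by numbering its distinct letters in the order in which they appear. For example, $\Psi(banana)=123232$. Let $X^n$ be drawn from an i.i.d.\ source with finite entropy $H$, and let $\Psi^n=\Psi(X^n)$. Passing to the pattern decreases the block entropy by
\[
 D_n = nH-H(\Psi^n)=H(X^n\mid\Psi^n)\ge0 .
\]
It was shown in \cite{gw,osvz} that $D_n=o(n)$. Shamir derived general bounds on $D_n$ in \cite{sh1}, and evaluated them for uniform and monotonic distributions in \cite{sh2}.

The \emph{next index entropy} $h_n=H(\Psi_{n+1}\mid\Psi^n)$ satisfies
\begin{equation}\label{eq:incr}
 D_{n+1}-D_n=H-h_n ,
\end{equation}
and this difference can have either sign. Section~4.3 of \cite{sh2} discusses small alphabets for which $h_n>H$ from some time on. It suggests that the same may hold for fast decaying distributions over infinite alphabets, and names the geometric distribution. For that distribution, \cite{sh2} proves $D_n=O((\ln\ln n)^2)$ and leaves open whether $D_n\to0$.

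This paper studies how far the small alphabet behavior extends. For no geometric distribution does $h_n>H$ hold for all large $n$. There are, however, much more slowly decaying distributions for which it holds outside a set of density zero, even though $D_n\to\infty$. The boundary is the log-normal rate $\theta_j=\exp(-c\ln^2j)$. A source whose decreasingly ordered probabilities exceed this rate infinitely often, for some $c$, cannot have this property. Every rate that is faster for all $c$ is eventually exceeded by a source that has it. At the boundary, the largest possible lower density of the times with $h_n>H$ is found to first order as $c\to0$.

The derivations compare two effects. New letters add uncertainty about which letter an index represents, and repetitions remove it. Suppose that there are $m$ letters per unit of $\ln(1/\theta)$. Then the first effect adds about $(m\ln m)/n$ to $D_n$ in one step. The second removes about $1/(2n)$ for each of the $2m\ln m$ letters that have occurred but cannot yet be told from their neighbors. The two cancel to first order. The first effect depends only on probabilities of order $1/n$, while the second averages over a much wider range. A small modulation of the probabilities therefore controls the sign, unless $m$ grows appreciably across that range. This growth sets in at log-normal decay.

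Several tools come from earlier work. Lower bounding $D_n$ by counting exchanges of letters is the method of \cite{sh1}. Poisson sampling for infinite alphabets is classical \cite{karlin}. Predicting the next index is closely related to the permutation invariant oracle of \cite{os}. The idea that such an oracle gains little over a letter by letter rule is due to Hannan and Robbins \cite{hr}; see also \cite{gr,hn}. For an alphabet of size $k$, the two are compared in \cite{hnsw} to within $\min\{n^{-2/3},k/n\}$, up to logarithmic factors. Here the alphabet is infinite, and the quantity whose sign is sought is at most $n^{-1+o(1)}$, so a local comparison is needed. Its proof borrows the mixture decomposition used for shuffled data in \cite{fmt}.

Notation is set in Section~\ref{sec:prel}. Section~\ref{sec:gen} states the threshold, and Section~\ref{sec:dist} states the results for specific distributions. The proofs are in Sections~\ref{sec:pgen}--\ref{sec:pgeo}.

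\section{Preliminaries}\label{sec:prel}

All logarithms are natural. A \emph{source} is an i.i.d.\ process with infinitely many positive letter probabilities $\theta_1\ge\theta_2\ge\cdots$ and with $H<\infty$. Its set of \emph{excess times} is $\cE=\{n\ge1: h_n>H\}$. Define
\[
 \delta(\theta)=\liminf_{n\to\infty}\frac{|\cE\cap[1,n]|}{n},
 \qquad
 \tau(\theta)=\liminf_{j\to\infty}\frac{\ln(1/\theta_j)}{\ln^2 j}.
\]

Let $N_j$ be the number of occurrences of letter $j$ in the sample, and let $k(t)=|\{j:\theta_j\ge1/t\}|$. The mean number of distinct letters in $X^n$ and its differences are
\[
 L_n=\sum_j\left[1-(1-\theta_j)^n\right],\quad
 \mu_n=L_{n+1}-L_n=\sum_j\theta_j(1-\theta_j)^n,\quad
 \nu_n=\mu_n-\mu_{n+1}=\sum_j\theta_j^2(1-\theta_j)^n .
\]
The sequence $L_n$ increases to infinity, $\mu_n$ and $\nu_n$ decrease, and $n\mu_n\le L_n$. By H\"older's inequality, $\mu_n$ is log-convex. Separating the letters at probability $1/n$, and using $1/4\le(1-1/n)^n\le1/e$, gives
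\begin{equation}\label{eq:kL}
 (1-1/e)\,k(n)\le L_n\le k(n)+4n\mu_n,\qquad n\ge2 .
\end{equation}

For $\lambda,y>0$, let
\[
 d(\lambda,y)=\lambda\ln\frac{\lambda}{y}-\lambda+y
 =(\lambda-y)^2\int_0^1\frac{(1-s)\,ds}{(1-s)y+s\lambda}.
\]
The integral form and the convexity of the reciprocal yield
\begin{equation}\label{eq:d}
 \frac{(\lambda-y)^2}{2\max\{\lambda,y\}}\le d(\lambda,y)\le
 (\lambda-y)^2\min\left\{\frac1y,\ \frac1{3y}+\frac1{6\lambda}\right\}.
\end{equation}
Let $Y-1$ be either $\Poi(\lambda)$, or $\Bin(n,\theta)$ with $\lambda=(n+1)\theta$. In both cases $E[1/Y]\le1/\lambda$, $EY\le\lambda+1$, and $E(Y-\lambda)^2\le\lambda+1$. The first two facts give $E[(\lambda-Y)^2/Y]\le1$. Hence
\begin{equation}\label{eq:addone}
 E\,d(\lambda,Y)\le\min\left\{1,\ \frac12+\frac1{6\lambda}\right\}.
\end{equation}

\section{General Bounds}\label{sec:gen}

The first theorem shows that frequent excess requires fast decay. It assumes no regularity of the probabilities.

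\begin{theorem}\label{th:conv}
For every source with $\tau=\tau(\theta)<\infty$, the density $\delta=\delta(\theta)$ satisfies
\begin{equation}\label{eq:conv}
 \frac{\delta\ln^2\delta}{(1-\delta)^2}\le\tau
 \qquad\mbox{and}\qquad
 \delta\le\frac34+\frac14\,e^{-1/(4\tau)},
\end{equation}
where the expressions are extended by continuity at $\delta=0$ and $\tau=0$. In particular, $\delta<1$, and $\delta=0$ if $\tau=0$.
\end{theorem}

The case $\tau=0$ includes every source whose probabilities exceed some Zipf law infinitely often. The next theorem shows that neither conclusion holds under a weaker condition on the decay rate.

\begin{theorem}\label{th:ach}
\emph{I.} Let $g(j)/\ln^2j\to\infty$. There is a source with $\theta_j\ge e^{-g(j)}$ for all large $j$, for which $\delta(\theta)=1$ and $D_n\to\infty$.

\emph{II.} For every $0<c<\infty$ there is a source with $\ln(1/\theta_j)\sim c\ln^2j$ and $\delta(\theta)>0$. These sources can be chosen so that $\delta(\theta)\to1$ as $c\to\infty$, and $\delta(\theta)\ge(1-o(1))\,c/\ln^2c$ as $c\to0$.
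\end{theorem}

Let $\delta^*(c)$ be the supremum of $\delta(\theta)$ over sources with $\tau(\theta)\le c$. The two theorems give $\delta^*(0)=0$, $0<\delta^*(c)<1$ for $0<c<\infty$, and
\[
 \delta^*(c)\sim\frac{c}{\ln^2 c}\quad(c\to0),\qquad\qquad
 \delta^*(c)\to1\quad(c\to\infty).
\]

The exceptional times in Part~I cannot be removed if $g(j)=o(j)$. Indeed, if $h_n>H$ for all large $n$, then $D_n$ is bounded by \eqref{eq:incr}. Lemma~\ref{lem:crowd} below then gives $k(2t)-k(t)=O(1)$, so $\theta_j$ decays at least exponentially.

\section{Bounds for Some Distributions}\label{sec:dist}

\subsection{Modulated Distributions}

The sources in Theorem~\ref{th:ach} are defined by the density of the points $x_j=\ln(1/\theta_j)$. Fix a nondecreasing, unbounded, continuously differentiable function $u:[0,\infty)\to[1,\infty)$ such that
\begin{equation}\label{eq:u}
 2u(x)u'(x)\to\beta\in[0,\infty)\qquad\mbox{as }x\to\infty .
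\end{equation}
Thus $u'(x)\to0$ and $u(x)^2=\beta x+o(x)$. Fix $K\ge2$. Call a function $w\in C^2(\mathbb R)$ \emph{admissible} if $|w|,|w'|,|w''|\le K$ and $\rho=1+w'\ge1/K$. The source \emph{modulated by $w$} is given by
\begin{equation}\label{eq:source}
 \int_{x_*}^{x_j}e^{u(y)}\rho(y)\,dy=j-2,\quad \theta_j=e^{-x_j}\quad(j\ge2),
 \qquad \theta_1=1-\sum_{j\ge2}\theta_j .
\end{equation}
The constant $x_*$ depends only on $u$ and $K$, and is large enough that $\theta_1\ge3/4$ for every admissible $w$. The entropy is finite. Since $\ln j=u(x_j)+O(\ln x_j)$,
\begin{equation}\label{eq:taubeta}
 \ln(1/\theta_j)/\ln^2j\to1/\beta\in(0,\infty].
\end{equation}

Let $\omega(z)=\exp(z-e^z)$. For a bounded function $f$, write
\[
 \widehat f(x)=\int_{\mathbb R}\omega(x-y)f(y)\,dy=\int_0^\infty e^{-\lambda}f(x-\ln\lambda)\,d\lambda .
\]
Finally, let $r(\beta)=(1-e^{-\beta})/\beta$, with $r(0)=1$.

\begin{theorem}\label{th:law}
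Fix $u$ and $K$. Let $n\to\infty$ and $x=\ln n$. Then, for the source in \eqref{eq:source},
\begin{equation}\label{eq:law}
 H-h_n=\frac{u(x)e^{u(x)}}{n}\Big[\widehat\rho(x)-r(\beta)+o(1)\Big],
\end{equation}
uniformly over admissible $w$.
\end{theorem}

The term $\widehat\rho$ is due to first occurrences, and $r(\beta)$ to repetitions. If $\beta>0$, then $r(\beta)<1$, so the source with $w=0$ has only finitely many excess times. If $\beta=0$, the two terms cancel for $w=0$, and a vanishing modulation decides the sign.

\begin{corollary}\label{cor:mod}
Let $\beta=0$ and $K=2$, and let $\theta^0$ be the source with $w=0$. There are modulated sources $\theta^+$ and $\theta^-$ with $\theta_j^\pm/\theta_j^0\to1$ such that, outside a set of $n$ of density zero, $h_n>H$ for $\theta^+$ and $h_n<H$ for $\theta^-$. For both, $D_n\to\infty$.
\end{corollary}

For example, let $0<\alpha<1$ and take $e^{u(x)}=x^{1/\alpha-1}/\alpha$ for large $x$. Both behaviors then occur among sources with $\theta_j\sim\exp(-j^\alpha)$. For such sources, no estimate that uses only the asymptotic form of $\theta_j$ can determine the sign of $H-h_n$.

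\subsection{Geometric Distribution}

\begin{theorem}\label{th:geo}
Fix $0<p<1$. Let $q=1-p$ and $\theta_j=pq^{j-1}$. There is a continuous positive function $F$ on $(0,\infty)$, with $F(qt)=F(t)$, such that
\[
 D_n=F(n)+o(1).
\]
Moreover, $h_n\le H$ for infinitely many $n$. If $p\ge0.8$, then each of $h_n<H$ and $h_n>H$ holds for infinitely many $n$.
\end{theorem}

Hence $D_n=\Theta(1)$. Theorem~6 of \cite{sh2} bounds $D_n$ from above by order $(\ln\ln n)^2$ and, for $p\le0.69$, from below by order $1/\ln\ln n$.

\section{General Bounds - Proofs}\label{sec:pgen}

Three lemmas are needed, each valid for every source. The first shows that $h_n$ cannot rise quickly.

\begin{lemma}\label{lem:rise}
For $n\ge1$, $h_{n+1}-h_n\le\gamma_n$, where $\gamma_n=\nu_n\ln(eL_n)+\mu_n/n$. Furthermore,
\[
 \sum_{i=1}^n i\gamma_i\le L_n(2+\ln L_n),\qquad \gamma_n\le\frac{3L_n\ln(eL_n)}{n^2}.
\]
\end{lemma}

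\begin{proof}
For $i=1,2$, let $I_i$ be the index that the letter $X_{n+i}$ has in $\Psi^n$, or $0$ if this letter does not occur in $X^n$. Let $Z$ indicate the event that $I_1=I_2=0$ and $X_{n+1}=X_{n+2}$. Then $\Psi^{n+1}$ is equivalent to $(\Psi^n,I_1)$, and $\Psi^{n+2}$ to $(\Psi^n,I_1,I_2,Z)$. Also $P(Z=1)=\nu_n$, and
\[
 P(I_1=I_2=0)=\nu_n+\sum_{i\ne j}\theta_i\theta_j(1-\theta_i-\theta_j)^n\le\nu_n+\mu_n^2 .
\]
Therefore
\[
 h_{n+1}\le H(I_2\mid\Psi^n)+H(Z\mid I_1,I_2)
 \stackrel{(a)}{\le}h_n+\nu_n\ln\left[e\left(1+\frac{\mu_n^2}{\nu_n}\right)\right]
 \stackrel{(b)}{\le}h_n+\gamma_n .
\]
Step $(a)$ uses the symmetry between $I_1$ and $I_2$, and the bound $s\ln(e/s)$ on the entropy of a Bernoulli$(s)$ variable. Step $(b)$ uses $\mu_n\le L_n/n$ and $\ln(1+L_nz)\le\ln L_n+z$ with $z=\mu_n/(n\nu_n)$.

Summation by parts gives $\sum_{i=1}^n i\nu_i\le\sum_{i=1}^n\mu_i\le L_n$. As $\nu_i$ decreases, it follows that $\nu_n\le2L_n/n^2$. These inequalities give the last two claims.
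\end{proof}

\begin{lemma}\label{lem:pred}
Let $\phi_n=(n+1)\mu_n$. For $n\ge1$ and $s\ge1$,
\[
 (n+1)(h_n-H)\le L_n-\left(\frac12-\frac1{6s}\right)k(n/s)-\phi_n\ln\frac{\phi_n}{e}.
\]
\end{lemma}

\begin{proof}
Give weight $(y+1)/(n+1)$ to an index that occurred $y\ge1$ times, and weight $\phi_n/(n+1)$ to the new index. The total weight $W$ has mean $(n+L_n+\phi_n)/(n+1)$. The normalized weights depend only on $\Psi^n$, so their cross entropy bounds $h_n$ from above. With $\lambda_j=(n+1)\theta_j$, and using $\ln W\le W-1$,
\begin{align*}
 (n+1)(h_n-H)&\le\sum_jE\left[\lambda_j\ln\frac{\lambda_j}{N_j+1}\right]-\phi_n\ln\phi_n+L_n+\phi_n-1\\
 &=\sum_j\big[E\,d(\lambda_j,N_j+1)-1\big]+L_n-\phi_n\ln\frac{\phi_n}{e}.
\end{align*}
The equality follows from $E(N_j+1)-\lambda_j=1-\theta_j$. By \eqref{eq:addone}, every summand is nonpositive, and those with $\theta_j\ge s/n$ are at most $-1/2+1/(6s)$.
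\end{proof}

\begin{lemma}\label{lem:crowd}
If $s\ge1$ letters satisfy $1\le n\theta_j\le R$, then $\displaystyle D_n\ge\frac s2\ln\frac{s}{16eR}$.
\end{lemma}

\begin{proof}
Let $Z_y$ be the number of these letters that occur $y$ times, and let $Z=\sum_{1\le y\le8R}Z_y$. By Markov's inequality, $EZ\ge s(1-1/e-1/8)\ge s/2$. Given the pattern and all counts $N_j$, the possible sequences are equally likely, and letters with the same positive count can be permuted. Hence
\[
 D_n\ge E\sum_{1\le y\le8R}\ln(Z_y!)\ge E\max\left\{0,\ Z\ln\frac{Z}{8eR}\right\},
\]
by $\ln(z!)\ge z\ln(z/e)$ and convexity. The last function of $Z$ is convex and nondecreasing, so Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
We may assume $\delta(\theta)>0$. Fix $0<\sigma<\delta(\theta)$. Throughout, $l<l'$ denote consecutive elements of $\cE$. Since $|\cE\cap[1,l']|\le l+1$, we have $l'\le l/\sigma$ for large $l$.

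\emph{Slow variation of $L_n$.} Lemma~\ref{lem:pred} gives $\phi_l\ln(\phi_l/e)\le L_l$, so $l\mu_l=O(L_l/\ln L_l)$. For $l\le n<l'$, we have $n\mu_n\le l\mu_l/\sigma$. Thus $n\mu_n=o(L_n)$ along all integers, which means $L_{n+1}/L_n=1+o(1/n)$. Together with \eqref{eq:kL}, this shows that for every fixed $s>0$, as $t\to\infty$,
\begin{equation}\label{eq:slow}
 L_{\lfloor st\rfloor}\sim L_{\lfloor t\rfloor}\le(1+o(1))\,k(t).
\end{equation}
Apply Lemma~\ref{lem:pred} again, with arbitrarily large $s$. It gives $\phi_l\ln(\phi_l/e)\le(1/2+o(1))L_l$, and the same at $l'$. Hence
\[
 Q:=\max\{l\mu_l,\ l'\mu_{l'}\}\le\left(\frac12+o(1)\right)\frac{L_l}{\ln L_l}.
\]

\emph{The first bound.} Let $z=l'/l$. By log-convexity, $\mu_n\le(Q/l)z^{-s}$ for $n=l+s(l'-l)$, $0\le s\le1$. When $n$ increases by one, this bound changes by the factor $z^{1/(l'-l)}\le e^{1/l}$. Therefore
\[
 L_{l'}-L_l=\sum_{n=l}^{l'-1}\mu_n\le e^{1/l}Q\,(z-1)\int_0^1z^{-s}ds=e^{1/l}Q\,\psi(z)\ln z,
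 \qquad \psi(z)=\frac{(z-1)^2}{z\ln^2z}.
\]
The function $\psi$ increases for $z>1$, because $\psi(e^{2y})=(\sinh y/y)^2$. By the concavity of $\ln^2$ on $[e,\infty)$,
\[
 \ln^2L_{l'}-\ln^2L_l\le\frac{2\ln L_l}{L_l}(L_{l'}-L_l)\le\big(\psi(1/\sigma)+o(1)\big)\ln\frac{l'}{l}.
\]
Summing gives $\ln^2L_n\le(\psi(1/\sigma)+o(1))\ln n$. For $n=\lceil1/\theta_j\rceil$, \eqref{eq:kL} gives $L_n\ge(1-1/e)j$. It follows that
\[
 \tau\ge\frac1{\psi(1/\sigma)}=\frac{\sigma\ln^2\sigma}{(1-\sigma)^2}.
\]

\emph{The second bound.} We may assume $\delta(\theta)>\sigma>3/4$. For $n\in\cE$, the increment in \eqref{eq:incr} is negative. For $l<n<l'$, Lemma~\ref{lem:rise} gives
\[
 H-h_n<h_{l'}-h_n\le\sum_{i=n}^{l'-1}\gamma_i .
\]
When these bounds are added, a given $\gamma_i$ appears at most $i-l\le(1-\sigma)i$ times. By Lemma~\ref{lem:rise} and \eqref{eq:slow}, with $k=k(t)$,
\[
 D_{\lceil t\rceil}\le O(1)+(1-\sigma)\sum_{i\le t/\sigma}i\gamma_i\le(1-\sigma+o(1))\,k\ln k .
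\]
Now apply Lemma~\ref{lem:crowd}, with $R=2\sqrt k$, to the $s=k-k(t/\sqrt k)$ letters with $1\le t\theta_j<\sqrt k$. If $s\ge(1-\sigma)k$, its lower bound is $(1/4+o(1))\,s\ln k$. So in all cases $s\le(4(1-\sigma)+o(1))k$, that is,
\begin{equation}\label{eq:self}
 k\big(t/\sqrt{k(t)}\big)\ge(4\sigma-3-o(1))\,k(t).
\end{equation}

Let $v(x)=\ln k(e^x)$ and $x'=x-v(x)/2$. Since $k(t)\le t$, we have $x'\ge x/2$. Fix $b>-\ln(4\sigma-3)$. By \eqref{eq:self}, there is $x_0$ with $v(x_0/2)>0$ such that $v(x)-v(x')\le b$ for $x\ge x_0$. For such $x$,
\[
 v(x)^2-v(x')^2\le2b\,v(x)=4b\,(x-x').
\]
The iterates of $x\mapsto x'$ fall below $x_0$ after finitely many steps. Summing along them gives $v(x)^2\le4bx+v(x_0)^2$. At $x=\ln(1/\theta_j)$ we have $v(x)\ge\ln j$, so $\tau\ge1/(4b)$. Hence $4\sigma-3\le e^{-1/(4\tau)}$. Letting $\sigma\uparrow\delta(\theta)$ in both bounds proves \eqref{eq:conv}.
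\end{proof}

\section{Modulated Distributions - Proofs}\label{sec:pmod}

\subsection{Poisson Samples}

Let the sample length be $N\sim\Poi(t)$, and let $\tilde h(t)=Eh_N$. The counts $N_j$ are then independent Poisson variables with means $\lambda_j=t\theta_j$. Let
\[
 M=\sum_{j:N_j=0}\lambda_j,\qquad \bar M=E[M\mid\Psi^N],\qquad \phi=EM=\sum_j\lambda_je^{-\lambda_j}.
\]
To each index in $\Psi^N$, attach the conditional mean, given $\Psi^N$, of the value $\lambda$ of the letter it represents. If letter $j$ occurred, let $\bar\lambda_j$ be the number attached to its index. Given the pattern, that index comes next with probability $\bar\lambda_j/t$, and a new index comes next with probability $\bar M/t$. Since $E\sum_{j:N_j\ge1}(\bar\lambda_j-\lambda_j)=0$,
\begin{equation}\label{eq:split}
 t\,[H-\tilde h(t)]=E[\bar M\ln\bar M]-\sum_j\lambda_je^{-\lambda_j}\ln\lambda_j-\sum_jB_j,
 \qquad B_j=E\big[d(\lambda_j,\bar\lambda_j);\,N_j\ge1\big]\ge0 .
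\end{equation}
The next lemma bounds $B_j$ from below in a densely and evenly populated bin.

\begin{lemma}\label{lem:bin}
For every $\eps>0$ there is $W$ with the following property. Consider any sequence of sources, values of $t$, numbers $a\to\infty$, and sets $S$ of letters with $|S|\to\infty$. Suppose that the numbers $(\lambda_j-a)/\sqrt a$, $j\in S$, lie in $[0,W]$, and that their empirical distribution tends weakly to the uniform one on $[0,W]$. Then
\[
 \liminf\frac1{|S|}\sum_{j\in S}B_j\ge\frac12-\eps .
\]
\end{lemma}

\begin{proof}
Let $W\ge16$ and $I=[a,a+W\sqrt a]$. Let $\Phi_j$ be the multiset of the positive counts of all letters other than $j$.

\emph{Step 1: the laws of $\Phi_i$ and $\Phi_j$ have total variation distance $o(1)$, uniformly over $i,j\in S$.} Fix $V\ge2W$, and let $J=[a-V\sqrt a,a+V\sqrt a]$. For large $a$ and $i\in S$, Chebyshev's inequality gives $P(N_i\notin J)\le8/V^2\le1/2$. Let $Q_i$ be the law of $N_i$ conditioned on $J$. For $y\in J$ and $\lambda,\lambda'\in I$, the Poisson log-likelihood ratio is $\int_{\lambda'}^{\lambda}(y-s)s^{-1}ds$, which is at most $2WV$ in absolute value. Thus, for all $i,j,l\in S$,
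\[
 \Poi(\lambda_l)\ge b\,(Q_i+Q_j),\qquad b=e^{-2WV}/4 .
\]

Fix $i\ne j$. Each $N_l$ with $l\in S\setminus\{i,j\}$ can be drawn from $Q_i$ with probability $b$, from $Q_j$ with probability $b$, and from a residual law otherwise. Let $T$ be the set of $l$ that do not use the residual law. Then $Z=|T|$ is $\Bin(|S|-2,2b)$. Replace the laws of $N_i$ and $N_j$ by $Q_i$ and $Q_j$, at a total cost of at most $16/V^2$. Condition on $T$ and on all counts outside $T\cup\{i,j\}$.

Each of $\Phi_i$ and $\Phi_j$ now consists of the same fixed multiset and $Z+1$ draws from $Q_i$ or $Q_j$. The number of draws from $Q_i$ is $\Bin(Z,1/2)$ in $\Phi_i$, and $1+\Bin(Z,1/2)$ in $\Phi_j$. The distance between these two laws is the largest binomial probability, which is at most $(Z+1)^{-1/2}$. The original distance is therefore at most $16/V^2+E(Z+1)^{-1/2}$. The second term tends to zero, and $V$ is arbitrary.

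\emph{Step 2: reduction to one observation.} The probability of a pattern depends only on the multiset of its counts. Hence $\bar\lambda_j=f(N_j,\Phi_j)$ on $\{N_j\ge1\}$, for a function $f$ that does not depend on $j$. Projecting $f$ onto $I$ cannot increase $d(\lambda_j,f)$ for $j\in S$. Do so, and set $f(0,\cdot)=a$. The loss $(\lambda_j-f)^2/(2a)$ is then at most $W^2/2$. By \eqref{eq:d}, and since $P(N_j=0)\to0$,
\[
 B_j\ge\frac{E\big[(\lambda_j-f(N_j,\Phi_j))^2\big]}{2a}-o(1).
\]
The variables $N_j$ and $\Phi_j$ are independent. By Step~1, at a further cost $o(1)$, every $\Phi_j$ can be replaced by one common variable independent of the counts. Fixing its best value yields a function $f_0$, with values in $I$, for which
\[
 \frac1{|S|}\sum_{j\in S}B_j\ge\frac1{|S|}\sum_{j\in S}R(\lambda_j)-o(1),
 \qquad R(\lambda)=\frac{E\big[(\lambda-f_0(\Poi(\lambda)))^2\big]}{2a}.
\]
For $\lambda,\lambda'\in I$, the laws $\Poi(\lambda)$ and $\Poi(\lambda')$ are within $|\lambda-\lambda'|/\sqrt a$ in total variation. So $s\mapsto R(a+s\sqrt a)$ is bounded and Lipschitz, with constants depending only on $W$. The last average is therefore $ER(a+U\sqrt a)+o(1)$, where $U$ is uniform on $[0,W]$.

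\emph{Step 3: the Bayes risk.} Given $U$, let $Y\sim\Poi(a+U\sqrt a)$. Then $ER(a+U\sqrt a)\ge\frac12E\,\mathrm{Var}(U\mid Y)$. Given $Y=a+z\sqrt a$, the density of $U$ at $s\in[0,W]$ is proportional to
\[
 (1+s/\sqrt a)^Ye^{-s\sqrt a}=\exp\{zs-s^2/2+o(1)\},
\]
uniformly for $z\in[0,W]$. Its variance is thus within $o(1)$ of that of a normal $(z,1)$ variable conditioned on $[0,W]$. As $W\to\infty$, the latter variance tends to $1$ uniformly over $z\in[\sqrt W,W-\sqrt W]$. By Chebyshev's inequality, $z$ misses this interval with probability at most $4/\sqrt W+2/W$ for large $a$. A sufficiently large $W$ proves the lemma.
\end{proof}

\subsection{The Next Index Entropy}

\begin{proof}[Proof of Theorem~\ref{th:law}]
We first evaluate \eqref{eq:split} at $t=e^x$. Let $m=e^{u(x)}$. All estimates below are uniform over admissible $w$.

\emph{Letter counts.} Since $u$ is nondecreasing and $u'\to0$, the number of $\lambda_j$ in $[s,es]$ is $O(m\max\{1,s^{-1/2}\})$, uniformly over $s>0$. Consequently,
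\begin{equation}\label{eq:crude}
 \sum_j\min\{\lambda_j^{2/3},\lambda_j^{-1}\}=O(m).
\end{equation}
On $[x-3u(x),x]$ we have $u(y)\sim u(x)$, so \eqref{eq:u} gives $u'(y)=(\beta+o(1))/(2u(x))$. Hence
\[
 u(x-su(x))=u(x)-\beta s/2+o(1),\qquad 0\le s\le3 .
\]
Integration by parts shows that $\int e^uw'=O(m)$ over any subinterval of $[x_*,x]$. By \eqref{eq:source}, for fixed $0\le s_1<s_2\le3$,
\begin{equation}\label{eq:count}
 \big|\{j:m^{s_1}\le\lambda_j\le m^{s_2}\}\big|=m\ln m\left[\int_{s_1}^{s_2}e^{-\beta s/2}ds+o(1)\right].
\end{equation}
For $(s_1,s_2)=(0,2)$, the integral equals $2r(\beta)$.

\emph{First occurrences.} The counting function of the $x_j$ differs from the integral in \eqref{eq:source} by at most $2$, and $\omega$ has bounded variation. Therefore
\[
 \phi=\sum_j\omega(x-x_j)=\int_{x_*}^\infty\omega(x-y)e^{u(y)}\rho(y)\,dy+O(1)=m\,[\widehat\rho(x)+o(1)].
\]
The last step is by dominated convergence, because $e^{u(y)}/m$ tends to $1$ for fixed $y-x$ and is at most $\max\{1,e^{(y-x)/2}\}$. Jensen's inequality and $\ln z\le z-1$ give
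\[
 0\le E[\bar M\ln\bar M]-\phi\ln\phi\le\frac{\mathrm{Var}\,\bar M}{\phi}\le\frac{\mathrm{Var}\,M}{\phi}\le\frac1\phi\sum_j\lambda_j^2e^{-\lambda_j}=O(1).
\]
The second term in \eqref{eq:split} is $O(m)$ by \eqref{eq:crude}. Since $1/K\le\widehat\rho\le K+1$, the first two terms of \eqref{eq:split} total $m\ln m\,[\widehat\rho(x)+o(1)]$.

\emph{Repetitions, lower bound.} Fix $0<\eps<1/2$, and take $W$ from Lemma~\ref{lem:bin}. Cover $[m^\eps,m^{2-\eps}]$ by consecutive disjoint bins $[a,a+W\sqrt a)$, starting at $a=m^\eps$. The number of $\lambda_j$ in a subinterval of a bin is within $1$ of the integral of $e^{u(x-\ln\lambda)}\rho(x-\ln\lambda)/\lambda$ over that subinterval. On each bin, this integrand has order $m/a$ and is constant up to a factor $1+o(1)$. Since $m/\sqrt a\ge m^{\eps/2}\to\infty$, any sequence of such bins satisfies the hypotheses of Lemma~\ref{lem:bin}. Its conclusion thus holds uniformly over the bins and over $w$. By \eqref{eq:count},
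\[
 \sum_jB_j\ge\left(\frac12-\eps-o(1)\right)m\ln m\int_\eps^{2-\eps}e^{-\beta s/2}ds .
\]

\emph{Repetitions, upper bound.} For a positive random variable $\Lambda$, the function $y\mapsto E\,d(\Lambda,y)$ is minimized at $y=E\Lambda$. Applying this to each index, given the pattern, shows that
\begin{equation}\label{eq:anyf}
 \sum_jB_j\le\sum_jE\big[d(\lambda_j,f(N_j));\,N_j\ge1\big]
\end{equation}
for every positive function $f$. For letters with $\lambda_j\ge m^{2+\eps}$, let $I_j=\{y:|y-\lambda_j|\le c_0\lambda_j/m\}$. By \eqref{eq:source}, the constant $c_0>0$ can be chosen so that, among all $\lambda_i$, the unique nearest one to any $y\in I_j$ is $\lambda_j$. Set $f(y)=\lambda_j$ on $I_j$, and $f(y)=y+1$ outside these intervals.

For large $m$ we have $f(y)\ge(y+1)/2$, and $|f(y)-y|\le|y-\lambda_i|+1$ for every letter $i$. By \eqref{eq:d},
\[
 d(\lambda_i,f(N_i))\le\frac{2\,(2|N_i-\lambda_i|+1)^2}{N_i+1}.
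\]
For $\lambda_i\ge1$, the right side has a bounded second moment. This follows from the Cauchy--Schwarz inequality, since $E|N_i-\lambda_i|^8=O(\lambda_i^4)$ and $E(N_i+1)^{-4}=O(\lambda_i^{-4})$. An event of probability $P$ therefore contributes $O(\sqrt P)$ to its mean. The letters in \eqref{eq:anyf} fall into four groups.
\begin{itemize}
\item If $\lambda_j<1$, the loss on $\{N_j\ge1\}$ is $O(N_j)$. By \eqref{eq:crude}, these letters contribute $O(m)$.
\item If $1\le\lambda_j\le m^2$, then $f(N_j)\ne N_j+1$ has probability $O(m^{-\eps})$ by Markov's inequality. By \eqref{eq:addone}, each letter contributes at most $1/2+1/(6\lambda_j)+o(1)$. By \eqref{eq:crude} and \eqref{eq:count}, the total is at most $(r(\beta)+o(1))\,m\ln m$.
\item If $m^2<\lambda_j<m^{2+\eps}$, each letter contributes $O(1)$, and the total is $O(\eps\,m\ln m)$.
\item If $\lambda_j\ge m^{2+\eps}$, the loss vanishes unless $N_j\notin I_j$. By Chebyshev's inequality, this has probability $O(m^2/\lambda_j)$. The contributions $O(m/\sqrt{\lambda_j})$ total $O(m^{1-\eps/2})$.
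\end{itemize}
Letting $\eps\to0$ in both bounds gives $\sum_jB_j=(r(\beta)+o(1))\,m\ln m$. Hence
\begin{equation}\label{eq:poislaw}
 t\,[H-\tilde h(t)]=m\ln m\,\big[\widehat\rho(x)-r(\beta)+o(1)\big].
\end{equation}

\emph{Fixed sample length.} By the letter counts above, $L_n\le\sum_j\min\{1,n\theta_j\}=n^{o(1)}$. Lemma~\ref{lem:rise} then gives $h_{n+1}-h_n\le n^{-2+o(1)}$. Thus $h_l\le h_n+o(1/n)$ for $n\le l\le n+2n^{2/3}$, and $h_l\ge h_n-o(1/n)$ for $n-2n^{2/3}\le l\le n$. Poisson variables with means $t_\pm=n\pm n^{2/3}$ leave these respective ranges with probability $\exp(-\Omega(n^{1/3}))$. Since $0\le h_l\le\ln(l+1)$,
\[
 \tilde h(t_+)-o(1/n)\le h_n\le\tilde h(t_-)+o(1/n).
\]
The functions $u$ and $\widehat\rho$ are Lipschitz, so \eqref{eq:poislaw} at $t_\pm$ yields \eqref{eq:law}.
\end{proof}

\subsection{The Constructions}

\begin{proof}[Proof of Corollary~\ref{cor:mod}]
Let $\|x\|$ be the distance from $x$ to the nearest integer. For $s=1,2,\ldots$, the Fej\'er kernel $J_s(x)=s^{-1}(\sin\pi sx/\sin\pi x)^2$ is a trigonometric polynomial with period $1$ and mean $1$. It satisfies $J_s(x)\le1/4$ when $\|x\|\ge s^{-1/2}$.

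The map $f\mapsto\widehat f$ multiplies $e^{2\pi\mathrm{i}lx}$ by $\Gamma(1-2\pi\mathrm{i}l)$, which is never zero. So there are decreasing numbers $\eta_s>0$ and real trigonometric polynomials $P_s$, with $P_1=0$, such that
\begin{equation}\label{eq:fejer}
 \widehat{P_s'}=\eta_s(J_s-1),\qquad |P_s|,\,|P_s'|,\,|P_s''|\le\frac1{4s}.
\end{equation}
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For numbers $T_s$ with $T_{s+1}\ge2T_s$, let
\[
 w(x)=\sum_{s\ge2}\chi(x/T_s)\,\big[P_s(x)-P_{s-1}(x)\big].
\]
On $[T_s,T_{s+1}]$, this is a convex combination of $P_{s-1}$ and $P_s$. The first two derivatives of its weights are $O(1/x)$. Hence $w(x)\to0$, and both $w$ and $-w$ are admissible if $T_2$ is large.

For $x\ge T_2$ and every real $y$,
\[
 w'(y)=\sum_{s\ge2}\chi(x/T_s)\,\big[P_s'(y)-P_{s-1}'(y)\big]+O\left(\frac{1+|y-x|}{x}\right).
\]
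This follows from the derivative bound if $y\ge x/2$, and from boundedness otherwise. Integrate against $\omega(x-y)$ and use \eqref{eq:fejer}. For $x\in[T_s,T_{s+1}]$ with $\|x\|\ge(s-1)^{-1/2}$, the result is
\[
 \widehat{w'}(x)\le-\tfrac34\eta_s+O(1/x).
\]
The bounds on this error and on the $o(1)$ term in \eqref{eq:law} do not depend on the numbers $T_s$. We can therefore choose each $T_s$ so large that the two errors total less than $\eta_s/2$ for $x\ge T_s$.

Let $\theta^\pm$ be modulated by $\pm w$, so that $\widehat\rho-r(0)=\pm\widehat{w'}$. By Theorem~\ref{th:law}, for every $\eps>0$ the claimed inequalities hold for all large $n$ with $\|\ln n\|\ge\eps$. The remaining integers have upper density $O(\eps)$. Hence the exceptional set has density zero.

Since $w\to0$, integration by parts gives $\int_{x_*}^xe^uw'=o(e^{u(x)})$. As $u'\to0$, the modulation moves $x_j$ in \eqref{eq:source} by $o(1)$, so $\theta_j^\pm/\theta_j^0\to1$. Finally, the number of letters with $1\le n\theta_j^\pm\le e$ tends to infinity, and Lemma~\ref{lem:crowd} gives $D_n\to\infty$.
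\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ach}]
\emph{Part I.} Let $v(x)=\ln(2+\max\{j:g(j)\le x+1\})$, where an empty maximum is $0$. Then $v(x)\to\infty$ and $v(x)^2=o(x)$. The least concave majorant of $(v+1)^2$ on $[0,\infty)$ is nondecreasing and is $o(x)$. Let $u(x)^2$ be its average over $[x+1,x+2]$. Then $u\ge v+1$, and $u^2$ is concave, continuously differentiable and $o(x)$. So \eqref{eq:u} holds with $\beta=0$.

Take the source $\theta^+$ of Corollary~\ref{cor:mod}. For large $j$,
\[
 \int_{x_*}^{g(j)}e^{u(y)}\rho(y)\,dy\ge\tfrac12e^{u(g(j)-1)}\ge e^{v(g(j)-1)}\ge j .
\]
Hence $x_j\le g(j)$, as required.

\emph{Part II.} Take $u(x)=\sqrt{1+x/c}$, so that $\beta=1/c$. By \eqref{eq:taubeta}, $\ln(1/\theta_j)\sim c\ln^2j$. Every smooth positive function $\rho$ with period $T$ and mean $1$ comes from an admissible $w$, for some $K$. As the mass of $\rho$ concentrates at the multiples of $T$, the function $\widehat\rho$ converges uniformly to
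\[
 A_T(x)=T\sum_{i\in\mathbb Z}\omega(x-iT).
\]
Suppose that $A_T<r(1/c)$ on an interval $[z_1,z_2]\subset(0,T)$. Fix $\rho$ for which $\widehat\rho<r(1/c)$ on this interval. By Theorem~\ref{th:law}, $\cE$ contains all large $n$ with $\ln n\in[z_1,z_2]+T\mathbb Z$. The proportion of such integers up to a given point is smallest at the left endpoints of the intervals. Hence
\begin{equation}\label{eq:dens}
 \delta(\theta)\ge(e^{z_2}-e^{z_1})\,e^{-z_1-T}.
\end{equation}
Since $A_T(T/2)\to0$ as $T\to\infty$, a suitable interval exists for every $c$, and $\delta(\theta)>0$.

As $c\to0$, we have $r(1/c)\sim c$. Fix $0<\eps<1$, let $\ell=\ln(1/c)$, and choose
\[
 T=\ell+3\ln\ell,\qquad e^{z_1}=(1+\eps)\ell,\qquad e^{z_2-T}=(1-\eps)\,c/T .
\]
Then $e^{z_2}\sim(1-\eps)\ell^2$, so $e^{z_1}=o(e^{z_2})$. On $[z_1,z_2]$, the terms of $A_T$ with $i\le0$ total $O(\ell^2c^{1+\eps})=o(c)$. Those with $i\ge1$ total at most $Te^{z_2-T}/(1-e^{-T})=(1-\eps+o(1))c$. Thus \eqref{eq:dens} applies for small $c$, and gives
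\[
 \delta(\theta)\ge\left(\frac{1-\eps}{1+\eps}-o(1)\right)\frac{c}{\ell^2}.
\]
Since $\eps$ is arbitrary, the claim for $c\to0$ follows.

For $c\to\infty$, fix $s$ and take $w=P_s$ from \eqref{eq:fejer}. Once $r(1/c)>1-3\eta_s/4$, Theorem~\ref{th:law} shows that $\cE$ contains all large $n$ with $\|\ln n\|\ge s^{-1/2}$. Hence $\delta(\theta)\ge1-O(s^{-1/2})$, and $s$ is arbitrary.
\end{proof}

\section{Geometric Distribution - Proofs}\label{sec:pgeo}

\begin{proof}[Proof of Theorem~\ref{th:geo}]
Let $Z_i$ indicate that $X_i=1$, and let $G_n=H(Z^n\mid\Psi^n)$. Then $G_0=0$ and $G_1>0$. Given $Z^n$, the remaining letters are i.i.d.\ with a shifted geometric law, and $\Psi^n$ is equivalent to their pattern. The chain rule gives $D_n=G_n+ED_{\Bin(n,q)}$. Since $D_l\le lH$, iteration yields
\begin{equation}\label{eq:georec}
 D_n=\sum_{i\ge0}EG_{\Bin(n,q^i)}.
\end{equation}

To bound $G_n$, guess that a most frequent index represents letter $1$. Let $\kappa=p(1-\sqrt q)^2$. For $j\ge2$,
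\[
 P(N_j\ge N_1)\le E\big[(\theta_1/\theta_j)^{(N_j-N_1)/2}\big]
 =\Big[1-\big(\sqrt{\theta_1}-\sqrt{\theta_j}\big)^2\Big]^n\le(1-\kappa)^n .
\]
A letter greater than $n^2$ occurs with probability at most $nq^{n^2}$. The guess thus fails with probability $O(n^2(1-\kappa)^n)$. Given the pattern, $Z^n$ has at most $n+1$ values, so Fano's inequality gives $G_n=O(n^3(1-\kappa)^n)$. Hence $\tilde G(t)=EG_{\Poi(t)}$ satisfies
\[
 0<\tilde G(t)=O\big(t(1+t^2)e^{-\kappa t}\big),\qquad t>0.
\]
The function $F(t)=\sum_{i\in\mathbb Z}\tilde G(q^it)$ is therefore positive and continuous, and $F(qt)=F(t)$.

For some $b>0$, the $i$th terms of \eqref{eq:georec} and of $F(n)$ are both $O(\min\{nq^i,e^{-bnq^i}\})$. So the terms with $nq^i\notin[1/R,R]$ have a uniformly small sum when $R$ is large. For fixed $R$, boundedly many terms remain. For each of them, the total variation distance between $\Bin(n,q^i)$ and $\Poi(nq^i)$ tends to zero. As $G_l$ is bounded, $D_n=F(n)+o(1)$.

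Now suppose that $D_n$ is eventually monotone. It then has a finite limit $C$. The numbers $\ln n$ are dense modulo $\ln(1/q)$, so $F\equiv C>0$. By \eqref{eq:georec}, $ED_{\Poi(t)}=\sum_{i\ge0}\tilde G(q^it)$. Therefore
\[
 f(t):=\sum_{n\ge0}(C-D_n)\frac{t^n}{n!}=e^t\sum_{i\ge1}\tilde G(t/q^i),\qquad t>0,
\]
and, as $t\to\infty$,
\begin{equation}\label{eq:geof}
 0<f(t)=O\big(t^3e^{(1-\kappa/q)t}\big).
\end{equation}
If $h_n>H$ for all large $n$, then $D_n$ eventually decreases strictly to $C$. All but finitely many coefficients of $f$ are then negative, so $f(t)\to-\infty$. This contradicts \eqref{eq:geof}.

If $p\ge0.8$, then $\kappa/q\ge4(1-\sqrt{0.2})^2>1$, and \eqref{eq:geof} gives $f(t)\to0$. But the coefficients of $f$ are eventually all nonnegative or all nonpositive, and $f(0)=C>0$. So either $f$ is a nonzero polynomial or $|f(t)|\to\infty$, and both are impossible. Thus $D_n$ is not eventually monotone, and \eqref{eq:incr} takes both signs infinitely often.
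\end{proof}

\section{Summary and Conclusions}

For finite entropy sources over infinite alphabets, log-normal decay was shown to be the threshold for the next index entropy to exceed the source entropy at almost all times. At the threshold, the optimal lower density of such times was found to first order for small $c$. For geometric distributions, the decrease in block entropy was shown to be of constant order, and the excess was shown to fail infinitely often.

Three questions are not settled here. The first is the exact value of $\delta^*(c)$. The second is whether the geometric function $F$ is nonconstant for every $p$. The third is whether any source over an infinite alphabet has $h_n>H$ for all large $n$. By Section~\ref{sec:gen}, such a source would have to decay at least exponentially.

\end{document}
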